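\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Dx}{\mathcal{D}_{\X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\vc}{\mathtt{VC}}
\newcommand{\fat}{\mathtt{fat}}
\newcommand{\lin}{\mathtt{lin}}
\newcommand{\Ball}{\mathtt{Ball}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
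\DeclareMathOperator{\avg}{avg}

\title{The Price of Linearity in Margin-Based Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods and their Banach-space relatives learn a class by representing it with large-margin linear classifiers. Ashlagi, Livni, Moran and Waknine asked when this is possible. They gave a real-valued class, with super-polynomial sample complexity, for which it is not. We determine when it is possible and how much it costs.

Our first result is a characterization. A bounded real-valued class embeds into a learnable Banach space if and only if an iterated form of its Rademacher complexity decays exponentially in the number of iterations.

We then consider binary classes with $N$ concepts and VC dimension $d\ge2$, and allow any norm, any dimension and any margin $\gamma\le1/2$. The worst-case sample complexity of the best linear representation is $\Theta(\sqrt{d\log N})$, the geometric mean of the VC bound and the cardinality bound. In particular, some class of VC dimension two has no positive margin in any learnable Banach space. For balls with a margin in $n$-point metric spaces, a partial class of VC dimension one, the worst-case cost is $\Theta(\log n)$ for every fixed ratio of radii of at least three.
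\end{abstract}

\section{Introduction}

A standard way to learn a complicated class is to map the data into a normed space in which every concept becomes a linear classifier with a margin. The learner can then forget the class and rely on the geometry of the space. The number of examples it needs is governed by the fat-shattering dimension of the space at the given margin. The space is called \emph{learnable} when this dimension is finite.

Euclidean spaces are known to be too restrictive for this approach to work in general~\cite{BES,AMY}. Arbitrary norms are far more flexible, and Ashlagi, Livni, Moran and Waknine~\cite{ALMW} asked whether they account for all of margin-based learning. They observed that sample complexity in a learnable Banach space is polynomial in the inverse margin, and they built a learnable class with a worse rate. This obstruction says nothing about classes with ordinary rates, such as VC classes. Nor does it apply to a classification problem at one fixed margin. The following question remains.
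\begin{center}
\textbf{Which classes can be represented in a learnable Banach space?}
\end{center}

Learnability means that a class cannot correlate with independent random labels. We show that linear representability means that it cannot correlate with a wider family of random labels. These are generated along a tree: each node multiplies the labels in each of its subtrees by a random sign, and different branches may share their randomness. A class embeds into a learnable Banach space exactly when, for trees of some fixed arity, its correlation with such labels is exponentially small in the depth (Theorem~\ref{thm:char}).

\paragraph{The cost of a linear representation.}
For finite classes the issue is quantitative. Let $\HH\subseteq\{\pm1\}^\X$ have $N$ concepts and VC dimension $d$. Sending $x$ to $(h(x))_{h\in\HH}\in\ell_\infty^N$ turns each concept into a coordinate functional. At constant margin, $\ell_\infty^N$ has fat-shattering dimension $\Theta(\log N)$. This representation therefore recovers the cardinality bound and makes no use of the VC dimension. On the other hand, no representation can do better than $d$.
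\begin{center}
\textbf{How close to the VC dimension can a linear representation get?}
\end{center}

We show that the worst-case answer is $\Theta(\sqrt{d\log N})$, for all $d\geq 2$ and $N\ge2^d$. The upper bound comes from an explicit norm (Theorem~\ref{thm:upper}). The lower bound is attained by hyperplanes over rings of truncated polynomials (Theorem~\ref{thm:lower}). It covers large-margin representations, low-dimensional ones, and everything in between.

Finally, we return to the metric classes of~\cite{ALMW}, which are learnable by the triangle inequality alone. For these the square-root saving disappears. There are metric spaces in which no representation of balls improves on $\ell_\infty^N$ by more than a constant factor (Theorem~\ref{thm:metric}). Thus the metric explanation of learnability in~\cite{ALMW} cannot be reduced to the linear one.

\section{Background \& Problem Setup}

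Banach spaces are real, logarithms are to base two, and $\avg$ denotes a uniform average. The letters $c,C$ denote positive absolute constants that may change from line to line. Unless stated otherwise, $\eps_1,\eps_2,\dots$ are independent uniform signs.

\paragraph{Learnable Banach spaces.}
Write $\B_1$ and $\B_1^\star$ for the closed unit balls of $\B$ and its dual. Vectors $z_1,\dots,z_n\in\B_1$ are \emph{$\gamma$-shattered} if for every $y\in\{\pm1\}^n$ some $w\in\B_1^\star$ has $y_iw(z_i)\ge\gamma$ for all $i$. Equivalently,
\begin{equation}\label{eq:shatter}
\Bigl\|\sum_i\alpha_iz_i\Bigr\|\ge\gamma\norm{\alpha}_1\qquad\text{for all }\alpha\in\R^n.
\end{equation}
Let $\fat_\gamma(\B)$ be the supremum of such $n$. It is finite for one $\gamma\in(0,1)$ if and only if it is finite for all of them, and then $\B$ is \emph{learnable}. Linear classification in $\B$ with margin $\gamma$, error $\epsilon$ and confidence $1-\delta$ has sample complexity $\Theta((\fat_\gamma(\B)+\log(1/\delta))/\epsilon)$. See~\cite{ALMW,MS,AHHM,ACSZ} for these facts.

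\paragraph{Embeddings.}
A class $\F\subseteq[-1,1]^\X$ \emph{embeds into $\B$ with distortion $\Delta$} if there are maps $\Phi:\X\to\B_1$ and $\Psi:\F\to\B_1^\star$ with
\[
f(x)=\Delta\cdot\Psi(f)(\Phi(x))\qquad\text{for all }f,x.
\]
For classes that take both signs, this is equivalent to the definition in~\cite{ALMW}.

For classification a weaker requirement is natural. A partial class $\HH\subseteq\{\pm1,\star\}^\X$ \emph{embeds into $\B$ with margin $\gamma$} if there are such maps with $h(x)\,\Psi(h)(\Phi(x))\ge\gamma$ whenever $h(x)\ne\star$. The class is \emph{total} if $\star$ never occurs.

\begin{definition}[Linearization dimension]
Let $\lin(\HH)$ be the least value of $\fat_\gamma(\B)$ over all Banach spaces $\B$ and all $\gamma\in(0,\frac12]$ such that $\HH$ embeds into $\B$ with margin $\gamma$.
\end{definition}

Up to constants, $\lin(\HH)$ is the sample complexity, at constant error and confidence, of the best reduction of $\HH$ to linear classification. Clearly $\lin(\HH)\ge\vc(\HH)$. The cap keeps $\gamma$ away from $1$, where the dimension degenerates: every strictly convex space has $\fat_1\le1$.

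\paragraph{Iterated Rademacher complexity.}
For a finitely supported $v\in\R^\X$, put $|v|_\F=\sup_{f\in\F}|\sum_xv(x)f(x)|$. Let $\delta_x$ be the indicator of $x$.

\begin{definition}[Cascade]
A \emph{cascade} of arity $m$ and depth $k$ is a finitely supported random assignment of signs to the edges, and points of $\X$ to the leaves, of the complete $m$-ary tree of depth $k$. It must satisfy one condition. At each internal node, the vector of $m$ signs leading to its children is uniform on $\{\pm1\}^m$ and independent of the collection of all signs and points in the subtrees rooted at those children.

The label $y_\ell$ of a leaf $\ell$ is the product of the signs on its path from the root. The \emph{value} of the cascade is $v=m^{-k}\sum_\ell y_\ell\delta_{x_\ell}$, where $x_\ell$ is the point at $\ell$. Define
\[
\Rad_{m,k}(\F)=\sup\ \E\,|v|_\F ,
\]
where the supremum is over all cascades of arity $m$ and depth $k$.
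\end{definition}

For $k=1$ this is the worst-case Rademacher complexity on $m$ points. For larger $k$, no independence is required between branches. For example, all nodes at a given depth may use the same sign vector, so that $mk$ random bits label $m^k$ points.

\paragraph{Random averages.}
Let $\rho_m(\B)\in[0,1]$ be the least $\rho$ such that
\[
\E\norm{\avg_i\eps_iz_i}^2\le\rho^2\avg_i\norm{z_i}^2\qquad\text{for all }z_1,\dots,z_m\in\B.
\]
By~\eqref{eq:shatter}, $\fat_\gamma(\B)\ge m$ implies $\rho_m(\B)\ge\gamma$. The inequalities of Khintchine and Minkowski give
\begin{equation}\label{eq:Lp}
\rho_m(L_p)\le\sqrt{p/m}\qquad(2\le p<\infty).
\end{equation}

\section{Related Work}

\subsection{Limits of Linear Representations}
Ben-David, Eiron and Simon~\cite{BES} showed that classes of small VC dimension may need large dimension and small margin in every Euclidean representation. The cost can be $N^{\Omega(1)}$ already in VC dimension two~\cite{AMY}. Our lower bounds use two known ways of excluding low-dimensional representations: Forster's spectral method~\cite{Forster,FKLMSS}, and the Borsuk--Ulam argument of~\cite{HHM,CMW}.

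For general norms, the closest work is~\cite{ALMW}, discussed above. The opposite reduction was recently ruled out in~\cite{BKT}: large-margin halfspaces cannot be completed to total classes of bounded VC dimension.

\subsection{Margin and the Geometry of Banach Spaces}
Learnable Banach spaces are those of nontrivial Rademacher type. See~\cite{Gurvits,MS}, and~\cite{IJN} for related bounds on partial classes. Lemma~\ref{lem:elton} below is a case of Elton's theorem~\cite{Elton}, proved here for completeness.

Embedding a class amounts to factoring an operator through such a space. Our norms use the $\ell_2$-sum over scales familiar from real interpolation and from the factorization theorem of~\cite{DFJP}. Pisier and Xu~\cite{PX} used real interpolation to build non-reflexive spaces of type two, which in our language linearize thresholds on a line. For the general duality theory of vector-valued norm inequalities, see~\cite{dlS}.

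\subsection{Vector-Valued Averaging Operators}
Lafforgue~\cite{Lafforgue} studied averages along lines over finite quotients of valuation rings. Using the fast Fourier transform, he showed that suitable differences of these averages have exponentially small norm in every space of nontrivial type. Lemma~\ref{lem:butterfly} abstracts his factorization, and our hyperplane classes come from his setting. In particular, the qualitative Corollary~\ref{cor:vc2} can also be deduced from his estimate. Related rigidity results include the super-expanders of~\cite{MN} and strong Banach property (T) for $\mathrm{SL}_3(\R)$~\cite{Yao}. Those results treat the type of the space as fixed. Our lower bounds need the optimal dependence on the space, uniformly over all margins.

\section{Main Results}

\subsection{Embeddability into Learnable Banach Spaces}

\begin{theorem}[Characterization of embeddability]\label{thm:char}
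For $\F\subseteq[-1,1]^\X$, the following are equivalent.
\begin{enumerate}
\item $\F$ embeds into a learnable Banach space.
\item There are $m\in\mathbb N$, $\Delta>0$ and $\theta\in(0,1)$ such that $\Rad_{m,k}(\F)\le\Delta\theta^k$ for all $k\ge0$.
\end{enumerate}
More precisely, there are absolute constants $\rho_0,\theta_0\in(0,1)$ for which the following hold.
\begin{enumerate}
\item[(a)] If $\F$ embeds into $\B$ with distortion $\Delta$ and $m\ge100\,\fat_{1/2}(\B)$, then $\Rad_{m,k}(\F)\le\Delta\rho_0^k$ for all $k\ge0$.
\item[(b)] If $\Rad_{m,k}(\F)\le\Delta\theta_0^k$ for all $k\ge0$, then $\F$ embeds with distortion $3\Delta$ into a space with $\fat_{1/2}(\B)<m$.
\end{enumerate}
\end{theorem}

Taking all signs independent shows that $\Rad_{m,k}$ is at least the Rademacher complexity on $m^k$ points. Condition 2 therefore forces polynomial rates, which is the necessary condition used in~\cite{ALMW}. Allowing dependence between branches makes the condition sufficient.

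The theorem also applies to classification. A partial class has a positive margin in a learnable Banach space exactly when it is realized, with a positive margin, by some real-valued class satisfying condition 2.

The main direction is (b). Linear programming duality turns a bound on all cascades into a potential function at each depth. The sublevel sets of these potentials are then assembled into a unit ball. The proof is in Section~\ref{sec:char}.

\subsection{The Price of Linearity for Total Classes}

\begin{theorem}[Linearizing a VC class]\label{thm:upper}
Every total class with $N\ge2$ concepts and VC dimension $d$ embeds with margin $\frac12$ into a finite-dimensional normed space $\B$ with
\[
\fat_\gamma(\B)\le\frac{C\sqrt{d\log N}}{\gamma^4}\qquad\text{for all }\gamma\in(0,1).
\]
\end{theorem}

By the Sauer--Shelah lemma, a class on $n$ points thus has $\lin(\HH)=O(d\sqrt{\log(2n/d)})$.

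Cascades explain the square root. The VC dimension controls cascades of arity $m$ up to depth about $m/d$. A union bound over the class controls them from depth about $(\log N)/m$ onwards. The two ranges meet when $m\approx\sqrt{d\log N}$. The proof in Section~\ref{sec:upper} builds this case distinction into an explicit norm. The next theorem shows that the resulting dependence on $d$ and $N$ is optimal.

\begin{theorem}[The price of linearity]\label{thm:lower}
For all integers $d\ge2$ and $N\ge2^d$,
\[
\max\bigl\{\lin(\HH):\ \HH\text{ total},\ \vc(\HH)\le d,\ |\HH|\le N\bigr\}=\Theta\bigl(\sqrt{d\log N}\bigr).
\]
\end{theorem}

\begin{corollary}[A VC class with no linear representation]\label{cor:vc2}
There is a total class of VC dimension two on a countable domain that does not embed with any positive margin into any learnable Banach space.
\end{corollary}

The symmetric convex hull of this class has fat-shattering dimension $O(1/\gamma^2)$, as it does for every fixed VC class. So the obstruction is present even at the learning rate of a Hilbert space.

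\subsection{The Price of Linearity in Metric Spaces}

Let $(\X,\mathrm{dist})$ be a metric space and let $L\ge3$ be an integer. The partial class $\Ball_L(\X)$ has one concept $h_o$ for each $o\in\X$. It labels points within distance $1$ of $o$ by $+1$, and points at distance greater than $L$ by $-1$. Its VC dimension is at most one~\cite{ALMW}.

That paper also studies the class $\Dx$ of functions $\sum_i\alpha_i\,\mathrm{dist}(x_i,\cdot)$ with $\norm{\alpha}_1\le1$. In spaces of diameter one, this class is learnable at every margin above $1/3$.

\begin{theorem}[Metric margin does not reduce to linear margin]\label{thm:metric}
For every integer $L\ge3$ there is $c_L>0$ such that, for all large $n$, some metric space $\X$ with at most $n$ points satisfies
\[
\lin(\Ball_L(\X))\ge c_L\log n .
\]
After scaling $\X$ to diameter one, the same bound holds for the partial class defined by $\Dx$ at margin $\frac{L}{2L+2}>\frac13$.
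\end{theorem}

For balls this is tight: replacing $\star$ by $0$ and embedding into $\ell_\infty^n$ gives $O(\log n)$. The proofs of Theorems~\ref{thm:lower} and~\ref{thm:metric} are in Sections~\ref{sec:tools}--\ref{sec:metric}.

\section{Proofs}

\subsection{Proof of the characterization}\label{sec:char}

Fix $\rho_0=\sqrt{1-10^{-6}}$ and $\theta_0=2^{-26}$.

\begin{lemma}\label{lem:elton}
If $m\ge100\,\fat_{1/2}(\B)$, then $\rho_m(\B)\le\rho_0$.
\end{lemma}

\begin{proof}
We may assume $\B\ne0$, so $m\ge100$. Put $\eta=10^{-6}$. Suppose that $\avg_i\norm{z_i}^2=1$ and $\E\norm{\avg_i\eps_iz_i}^2>1-\eta$. Since $\norm{\avg_i\eps_iz_i}\le\avg_i\norm{z_i}\le1$, we get
\[
\E\norm{\avg_i\eps_iz_i}>1-\eta\qquad\text{and}\qquad\avg_i(\norm{z_i}-1)^2<2\eta.
\]
Write $z_i=\norm{z_i}u_i$ with unit vectors $u_i$. Then $\E\norm{\avg_i\eps_iu_i}>1-\eta-\sqrt{2\eta}>1-\frac1{400}$.

By Markov's inequality, for at least half of the sign vectors $\eps$ there is $w_\eps\in\B_1^\star$ with $\avg_i\eps_iw_\eps(u_i)\ge1-\frac1{200}$. For each of them, the set $\{i:\eps_iw_\eps(u_i)<\frac12\}$ has size at most $m/100$. There are at most $2^{m/10}$ sets of such sizes, so some set $I$ occurs for at least $2^{0.9m-1}$ sign vectors. These have at least $2^{0.89m-1}>2^{m/10}$ distinct restrictions to $[m]\setminus I$. By the Sauer--Shelah lemma, the restrictions shatter more than $m/100$ coordinates. The corresponding $u_i$ are $\frac12$-shattered, a contradiction.
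\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Part (a).} Extend $\Phi$ linearly. The value of a cascade of depth $k\ge1$ is $v=\avg_i\eps_iv_i$, where the $v_i$ are values of cascades of depth $k-1$ and $\eps$ is independent of $(v_1,\dots,v_m)$. Induction and Lemma~\ref{lem:elton} give $\E\norm{\Phi(v)}^2\le\rho_0^{2k}$. Since $|v|_\F\le\Delta\norm{\Phi(v)}$, this proves (a), and hence $1\Rightarrow2$.

\medskip
\emph{Part (b).} Suppose first that $\X$ is finite. Define finite sets
\[
V_0=\{\delta_x:x\in\X\},\qquad V_{k+1}=\{\avg_i\eps_iv_i:\ v_1,\dots,v_m\in V_k,\ \eps\in\{\pm1\}^m\}.
\]
Let $P_k$ be the set of distributions on $V_k$ of values of depth-$k$ cascades. The cascade condition is linear in the joint distribution of signs and points, so $P_k$ is a polytope. The set $P_0$ consists of all distributions on $V_0$.

If $(v_1,\dots,v_m)$ is any random tuple with marginals in $P_k$ and $\eps$ is independent of it, then the distribution of $\avg_i\eps_iv_i$ lies in $P_{k+1}$. Indeed, draw the $i$th subtree from the corresponding cascade conditioned on having value $v_i$, and put the signs $\eps$ at the root.

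\smallskip
\emph{Step 1: potentials.} Fix $K\geq0$. We construct functions $\varphi_k^K:V_k\to[0,\infty)$ for $k=K,\dots,0$. Each will have mean at most $\Rad_{m,K}(\F)$ under every distribution in $P_k$. Start with $\varphi_K^K=|\cdot|_\F$.

Given $\varphi_{k+1}^K$, put $\psi(v_1,\dots,v_m)=\E_\eps\varphi^K_{k+1}(\avg_i\eps_iv_i)$. Call $\varphi:V_k\to\R$ \emph{feasible} if
\[
\avg_i\varphi(v_i)\ge\psi(v_1,\dots,v_m)\qquad\text{for all }v_1,\dots,v_m\in V_k .
\]
Taking all $v_i$ equal shows that feasible functions are nonnegative. They therefore remain feasible when truncated at $m\max\psi$.

Fix $\nu\in P_k$. By linear programming duality, the minimum of $\E_\nu\varphi$ over feasible $\varphi$ equals the maximum of $\E_\pi\psi$ over distributions $\pi$ on $V_k^m$ whose average marginal is $\nu$. Since $\psi$ is symmetric, we may take $\pi$ exchangeable, so that every marginal is $\nu$. Then $\E_\pi\psi$ is the mean of $\varphi_{k+1}^K$ under a member of $P_{k+1}$, and is at most $\Rad_{m,K}(\F)$. By the minimax theorem, applied to $P_k$ and the truncated feasible functions, a single feasible function has this bound for all $\nu\in P_k$. Call it $\varphi_k^K$.

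Now put $\varphi_k=\sum_{K\ge k}(2\theta_0)^{-K}\varphi_k^K$, with values in $[0,\infty]$. The hypothesis of (b) and the construction give
\begin{equation}\label{eq:pot}
\varphi_0\le2\Delta,\qquad
\E_\eps\varphi_{k+1}(\avg_i\eps_iv_i)\le\avg_i\varphi_k(v_i),\qquad
|v|_\F\le(2\theta_0)^k\varphi_k(v)
\end{equation}
for all $v,v_1,\dots,v_m\in V_k$.

\smallskip
\emph{Step 2: the norm.} Let $A=2^{12}$ and $G_k=\{v\in V_k:\varphi_k(v)\le2\Delta A^k\}$. Then $G_0=V_0$. By~\eqref{eq:pot}, Markov's inequality and the symmetry of the signs,
\begin{equation}\label{eq:markov}
\mathbb P_\eps\bigl(\avg_i\eps_iv_i\notin G_{k+1}\bigr)\le1/A\qquad\text{for all }v_1,\dots,v_m\in G_k\cup-G_k.
\end{equation}
In particular, each $G_k$ is nonempty. Let $Q_k=A^k\operatorname{conv}(G_k\cup-G_k)$, and let $\norm{\cdot}_{(k)}$ be its gauge, which is infinite outside the span of $Q_k$. On $Q_k$ we have $|v|_\F\le2\Delta(2\theta_0A^2)^k=2\Delta\,2^{-k}$. Define a seminorm on $\R^\X$ by
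\[
\norm{z}^2=\inf\Bigl\{\sum_k\norm{z_k}_{(k)}^2:\ z=\sum_{k\ge0}z_k\text{ is a finite sum}\Bigr\}.
\]
Then $\norm{\delta_x}\le1$, and the Cauchy--Schwarz inequality gives $|z|_\F\le3\Delta\norm{z}$.

\smallskip
\emph{Step 3: random averages contract.} First let $z_1,\dots,z_m\in Q_k$. Write $z_i=A^k\E v_i$, with random $v_i\in G_k\cup-G_k$ chosen independently of $\eps$. Put $w=\avg_i\eps_iv_i$. Then
\[
\avg_i\eps_iz_i=A^k\,\E_v\bigl[w\mathbf 1_{w\in G_{k+1}}\bigr]+A^k\,\E_v\bigl[w\mathbf 1_{w\notin G_{k+1}}\bigr].
\]
The first term lies in $Q_{k+1}/A$. Since $A^kw\in Q_k$, the second has $\norm{\cdot}_{(k)}$ at most $\mathbb P_v(w\notin G_{k+1})$. By~\eqref{eq:markov}, the mean square of this probability over $\eps$ is at most $1/A$.

Next let $z_1,\dots,z_m$ be arbitrary, with $\sigma^2=\avg_i\norm{z_i}_{(k)}^2<\infty$. The terms with $\norm{z_i}_{(k)}>8\sigma$ contribute at most $\sigma/8$ to the average, measured in $\norm{\cdot}_{(k)}$. Replace them by zero and apply the previous paragraph to the resulting vectors in $8\sigma Q_k$. We obtain $\avg_i\eps_iz_i=z'+z''$ with
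\[
\norm{z'}_{(k+1)}\le\frac{8\sigma}{A}=\frac{\sigma}{512},\qquad
\bigl(\E\norm{z''}_{(k)}^2\bigr)^{1/2}\le\frac\sigma8+\frac{8\sigma}{\sqrt A}=\frac\sigma4 .
\]
Finally, take nearly optimal decompositions $z_i=\sum_kz_{i,k}$ and apply this at every level $k$. Sum the squares over $k$, separately for the terms $z'$ and $z''$. This gives
\begin{equation}\label{eq:third}
\bigl(\E\norm{\avg_i\eps_iz_i}^2\bigr)^{1/2}\le\tfrac13\bigl(\avg_i\norm{z_i}^2\bigr)^{1/2}.
\end{equation}

If $\X$ is infinite, construct such a seminorm for each finite subset. Take their pointwise limit on finitely supported vectors, along an ultrafilter that refines inclusion. Inequality~\eqref{eq:third} and the bounds $|z|_\F/(3\Delta)\le\norm z\le\norm{z}_1$ pass to the limit.

In either case, let $\B$ be the completion of the quotient by the null space. Then $\rho_m(\B)\le\frac13$, so $\fat_{1/2}(\B)<m$. The embedding is $\Phi(x)=\delta_x$ and $\Psi(f)(z)=\frac1{3\Delta}\sum_xz(x)f(x)$.

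\medskip
\emph{The implication $2\Rightarrow1$.} Take a cascade of arity $m^j$, and replace the edges leaving each internal node by an $m$-ary tree of depth $j$. Put fresh independent signs on the upper $j-1$ levels of each such block. Choose the signs on its last level so that the products along its paths are the original signs. The signs in each block are then jointly uniform and independent of everything below the block. We obtain a cascade with the same value, so $\Rad_{m^j,k}\le\Rad_{m,jk}$. Choose $j$ with $\theta^j\le\theta_0$ and apply (b).
\end{proof}

\subsection{Proof of the upper bound}\label{sec:upper}

We use the covering theorem of Dudley and Haussler~\cite{Haussler}. For a total class of VC dimension $d\ge1$, any probability measure and any $\eta\in(0,1]$, the class contains an $\eta$-net in $L_1$ of size at most $(2/\eta)^{Cd}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
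Put $D=\sqrt{d\log N}\ge d$, $p=2D$ and $J=\lceil(\log N)/p\rceil$. Then $N^{1/p}\le2^J$ and $dJ\le2D$. Let $\hat x=(h(x))_{h\in\HH}$, and let $\B\subseteq\R^\HH$ be the span of these vectors. On $\B$ consider the norms
\[
\norm{z}_{\mathrm{at}}=\min\Bigl\{\norm{\alpha}_1:z=\sum_x\alpha_x\hat x\Bigr\},\qquad
\norm{z}_p=\bigl(\avg_h|z(h)|^p\bigr)^{1/p}.
\]
Note that $\norm z_\infty\le2^J\norm z_p$. Taking the infimum over finite decompositions $z=\sum_{k\ge0}z_k$, define
\[
[z]^2=\inf\sum_k\bigl(4^{-k}\norm{z_k}_{\mathrm{at}}^2+4^k\norm{z_k}_p^2\bigr),\qquad
\norm z^2=\norm z_\infty^2+[z]^2 .
\]
We have $\norm{\hat x}^2\le3$, and the coordinate functionals have norm at most one. So $\Phi(x)=\hat x/2$ gives an embedding with margin $\frac12$. It suffices to prove
\begin{equation}\label{eq:goal}
\rho_m(\B)^2\le C\sqrt{D/m},
\end{equation}
because a $\gamma$-shattered set of size $m$ forces $\rho_m(\B)\ge\gamma$. We may assume $m\ge p$.

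Let $\avg_i\norm{z_i}^2=1$ and $Z=\avg_i\eps_iz_i$. Choose decompositions $z_i=\sum_kz_{i,k}$ whose costs $b_i^2$ in the definition of $[z_i]^2$ satisfy $b_i\le2\norm{z_i}$.

\smallskip
\emph{The norm $[\cdot]$.} Let $Z_k=\avg_i\eps_iz_{i,k}$. By convexity and~\eqref{eq:Lp},
\[
\norm{Z_k}_{\mathrm{at}}^2\le\avg_i\norm{z_{i,k}}_{\mathrm{at}}^2,\qquad
\E\norm{Z_k}_p^2\le\tfrac pm\avg_i\norm{z_{i,k}}_p^2.
\]
Choose $j\ge0$ with $4^j\le\sqrt{m/p}<4^{j+1}$, and decompose $Z$ by placing $Z_k$ at level $k+j$. This gives
\[
\E[Z]^2\le\max\{4^{-j},4^jp/m\}\avg_ib_i^2\le16\sqrt{p/m}.
\]

\smallskip
\emph{The supremum norm.} Split $z_i=g_i+g_i'$, where $g_i=\sum_{k<J}z_{i,k}$. By Cauchy--Schwarz,
\[
\norm{g_i}_{\mathrm{at}}\le2^Jb_i,\qquad\norm{g_i'}_p\le2^{1-J}b_i .
\]
Hence $\norm{g_i'}_\infty\le2b_i$ and $\norm{g_i}_\infty\le5\norm{z_i}$. The deep levels are controlled by the cardinality of the class:
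\[
\E\norm{\avg_i\eps_ig_i'}_\infty^2\le4^J\,\E\norm{\avg_i\eps_ig_i'}_p^2\le16p/m .
\]

The shallow levels are controlled by the VC dimension. Let $G=\avg_i\eps_ig_i$, and write $g_i=\sum_x\alpha_{i,x}\hat x$ with $\sum_x|\alpha_{i,x}|\le2^Jb_i$. The measure $\mu(x)=\avg_i|\alpha_{i,x}|$ has mass at most $2^{J+1}$, and we may assume that it is nonzero. Let $\HH'$ be an $\eta$-net for its normalization, with $\eta=2^{-J}\sqrt{d/m}$. Each $h\in\HH$ has an $h'\in\HH'$ such that, for all signs,
\[
|G(h)-G(h')|\le\sum_x\mu(x)|h(x)-h'(x)|\le2\sqrt{d/m}.
\]
Each $G(h')$ is a Rademacher sum of variance at most $25/m$. The sub-Gaussian maximal inequality gives
\[
\E\norm G_\infty^2\le C\,\frac{d+\log(2|\HH'|)}m\le C\,\frac{dJ+d\log(2m/d)}m\le C\sqrt{D/m}.
\]
The three estimates together prove~\eqref{eq:goal}.
\end{proof}

\subsection{Tools for the lower bounds}\label{sec:tools}

The first lemma bounds the averages that we will construct. Its variables are sign vectors $a=(a_1,\dots,a_k)$ with $a_j\in\{\pm1\}^m$, indices $x=(x_1,\dots,x_k)\in[m]^k$, and an element $g$ of a finite group $\Gamma$. All are uniform and independent.

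\begin{lemma}[Butterfly inequality]\label{lem:butterfly}
Let $I\subseteq[k]$. For each $j\in[k]$, let $s_j=s_j(a,x)\in\Gamma$ depend only on $(a_{\le j},x_{\ge j})$. Suppose that $s_j$ does not depend on $a_j$ when $j\in I$. Then every $u:[m]^k\times\Gamma\to\B_1$ satisfies
\[
\E_{a,g}\Bigl\|\E_x\Bigl[\,\prod_{j\in I}a_j(x_j)\cdot u(x,gs_k\cdots s_1)\Bigr]\Bigr\|\le\rho_m(\B)^{|I|}.
\]
\end{lemma}

\begin{proof}
Let $\sigma_j=a_j(x_j)$ for $j\in I$, and $\sigma_j=1$ otherwise. Put $U_0=u$ and
\[
U_j(a_{\le j},x_{>j},g)=\E_{x_j}\bigl[\sigma_j\,U_{j-1}(a_{<j},x_{\ge j},gs_j)\bigr].
\]
The vector in the statement is $U_k(a,g)$. Given $(a,x)$, the element $gs_j$ is uniform. Convexity therefore gives $\E\norm{U_j}^2\le\E\norm{U_{j-1}}^2$. If $j\in I$, the $m$ values of $U_{j-1}$ in this average do not depend on $a_j$. Taking the expectation over $a_j$ first then improves the inequality by a factor $\rho_m(\B)^2$.
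\end{proof}

To rule out margin $\gamma$ in this way takes depth about $\log(1/\gamma)$, which makes the class larger. The next lemma compensates by reducing the arity by the same factor.

\begin{lemma}[Trading margin for dimension]\label{lem:trade}
Let $\lambda\ge1$ be an integer, and suppose that $\fat_{2^{-\lambda}}(\B)\le D<\infty$. Then there is a norm $\norm\cdot'$ on $\B$ with $16^{-\lambda}\norm z\le\norm z'\le\norm z$, for which $\rho_m\le\rho_0$ whenever $m\ge200(1+D/\lambda)$.
\end{lemma}

\begin{proof}
We first find a subspace $E$ with $\dim E\le D$ and $\fat_{1/2}(\B/E)\le2D/\lambda$. For $0\le i<\lceil\lambda/2\rceil$, let $\gamma_i=2^{-1-2i}\ge2^{-\lambda}$ and $n_i=\fat_{\gamma_i}(\B)\le D$. Put $n_{-1}=0$. For some $i$ we have $n_i-n_{i-1}\le2D/\lambda$. If $i=0$, take $E=0$.

Otherwise let $E$ be spanned by $\gamma_{i-1}$-shattered vectors $z_1,\dots,z_{n_{i-1}}$. Take any $\frac12$-shattered set in $\B/E$. Since $E$ is finite-dimensional, this set lifts to vectors $y_1,\dots,y_r\in\B_1$. The quantity $T=\norm{\sum_j\alpha_jz_j+\sum_j\beta_jy_j}$ satisfies
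\[
T\ge\tfrac12\norm\beta_1\qquad\text{and}\qquad T\ge\gamma_{i-1}\norm\alpha_1-\norm\beta_1.
\]
Hence $\gamma_{i-1}(\norm\alpha_1+\norm\beta_1)\le4T$. The two sets together are thus $\gamma_i$-shattered, so $r\le n_i-n_{i-1}$, as required.

Let $W$ be a $\frac12$-net of the unit ball of $E^\star$ with $|W|\le5^D$. Extend its members to elements of $\B_1^\star$. Comparing $z$ with a nearest point of $E$ gives
\[
\norm z\le3\norm z_{\B/E}+2\max_{w\in W}|w(z)|.
\]
Put $p=2+D/\lambda$ and $\norm z_W=(\avg_{w\in W}|w(z)|^p)^{1/p}$. The maximum above is at most $5^\lambda\norm z_W$. Therefore the norm
\[
\norm z'=\Bigl(\tfrac12\norm z_{\B/E}^2+\tfrac12\norm z_W^2\Bigr)^{1/2}
\]
satisfies $\norm z'\le\norm z\le3\cdot5^\lambda\norm z'\le16^\lambda\norm z'$. For $m\ge200(1+D/\lambda)$, Lemma~\ref{lem:elton} and~\eqref{eq:Lp} show that it has $\rho_m\le\max\{\rho_m(\B/E),\sqrt{p/m}\}\le\rho_0$.
\end{proof}

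\begin{prop}[Lower bound criterion]\label{prop:crit}
Let $M\ge1$ be an integer, and let $\HH$ be a partial class with the following properties.
\begin{enumerate}
\item[(i)] Every space into which $\HH$ embeds with positive margin has dimension at least $M/2$.
\item[(ii)] For each integer $1\le\lambda\le\log M$ there is $m\ge M/\lambda$ such that $\HH$ does not embed with margin $2^{-6\lambda}$ into any space with $\rho_m\le\rho_0$.
\end{enumerate}
Then $\lin(\HH)\ge cM$.
\end{prop}

\begin{proof}
Let $\HH$ embed into $\B$ with margin $\gamma\le\frac12$, and suppose that $D=\fat_\gamma(\B)$ is finite. By (i), $D\ge1$. Choose the integer $\lambda\ge1$ with $2^{-\lambda-1}<\gamma\le2^{-\lambda}$.

Suppose that $\lambda>\log M$, so that $\gamma<1/M$. By (i) and Auerbach's lemma, $\B$ contains $\lceil M/2\rceil$ unit vectors with $\norm{\sum_i\alpha_iz_i}\ge\max_i|\alpha_i|\ge\norm\alpha_1/M$ for all $\alpha$. Hence $D\ge M/2$.

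Otherwise apply Lemma~\ref{lem:trade} and divide $\Psi$ by $16^\lambda$. This embeds $\HH$ into the renormed space with margin $2^{-6\lambda}$. By (ii), $M/\lambda<200(1+D/\lambda)$, so $D>M/200-\log M$. Together with $D\ge1$, this gives $D\ge cM$.
\end{proof}

From now on, fix an integer $\kappa$ with $\rho_0^\kappa\le\frac12$.

\subsection{Proof of the lower bound for total classes}

Let $q=2^e$ and $\OO=\FF_q[t]/(t^k)$. The class $\HH(r,e,k)$ has domain $\OO^r\times\OO$ and one concept for each $(a,b)\in\OO^r\times\OO$:
\[
h_{a,b}(x,y)=\begin{cases}+1&y=\ip{a,x}+b,\\-1&\text{otherwise.}\end{cases}
\]
The \emph{disjoint union} of several total classes is defined on the disjoint union of their domains, with each concept extended by $-1$.

\begin{lemma}\label{lem:hyper}
\leavevmode
\begin{enumerate}
\item Any disjoint union of classes $\HH(r',e,k)$ with $r'\le r$, and with arbitrary $e$ and $k$, has VC dimension at most $r+1$.
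\item If $\HH(r,e,k)$ embeds into $\B$ with margin $\gamma>0$, then
\[
\dim\B\ge2^{re/2}\qquad\text{and}\qquad\gamma\le2^{e-1}\rho_{re}(\B)^k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{VC dimension.} Suppose that $r+2$ points $(x^i,y^i)$ are shattered. Some concept $h_{a,b}$ is positive on all of them, so they lie in a single domain. Lift the vectors $(x^i,1)$ to $\FF_q[t]^{r'+1}$. The lifts are linearly dependent. After dividing the dependence by a power of $t$, some coefficient is a unit of $\OO$. Thus one vector $(x^i,1)$ is an $\OO$-linear combination of the others. If $h_{a',b'}$ is positive on all the other points, then $(a-a',b-b')$ annihilates their vectors, and so also annihilates $(x^i,1)$. Hence $h_{a',b'}$ is positive on the $i$th point too, a contradiction.

\smallskip
\emph{Dimension.} We use the following form of Forster's bound~\cite{FKLMSS}. If all entries of a real $n\times n$ matrix $W$ have absolute value at least one, then every matrix with the same signs has rank at least $n/\norm W_{\mathrm{op}}$.

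Take $a$ with constant entries, and take $x,y,b$ to be multiples of $t^{k-1}$. This gives a copy of $\HH(r,e,1)$. Its signs are those of the matrix
\[
W_{(a,b),(x,y)}=q\,\mathbf 1_{y=\ip{a,x}+b}-1=\sum_{\chi\ne1}\chi(b)\chi(y)\chi(\ip{a,x}),
\]
where $\chi:\FF_q\to\{\pm1\}$ ranges over additive characters. The summands have orthogonal row spaces and orthogonal column spaces, and each has norm $q\cdot q^{r/2}$. Since $n=q^{r+1}$, we get $\dim\B\ge q^{r/2}$.

\smallskip
\emph{Margin.} Define
\[
u_\chi(x,y)=\avg_{\omega\in\FF_q}\chi(\omega)\,\Phi(x,y+\omega t^{k-1})\in\B_1.
\]
Then $\Phi=\sum_\chi u_\chi$ and $u_\chi(x,y+\omega t^{k-1})=\chi(\omega)u_\chi(x,y)$. For $y=\ip{a,x}+b$, the margin condition gives
\begin{equation}\label{eq:chars}
\gamma\le\tfrac12\Psi(h_{a,b})\bigl(\Phi(x,y)-\Phi(x,y+t^{k-1})\bigr)=\sum_{\chi:\,\chi(1)=-1}\Psi(h_{a,b})\bigl(u_\chi(x,y)\bigr).
\end{equation}
Write $a=\sum_{j=1}^ka_jt^{j-1}$ and $x=\sum_{j=1}^kx_jt^{k-j}$, with $a_j,x_j\in\FF_q^r$. Since $t^k=0$,
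\[
\ip{a,x}=t^{k-1}\sum_j\ip{a_j,x_j}+\sum_js_j,\qquad\text{where }s_j=\sum_{i<j}\ip{a_i,x_j}\,t^{k-1-(j-i)} .
\]
Consequently
\[
u_\chi(x,\ip{a,x}+b)=\prod_j\chi(\ip{a_j,x_j})\cdot u_\chi\Bigl(x,b+\sum_js_j\Bigr).
\]

Let each $x_j$ range over a fixed $\FF_2$-basis of $\FF_q^r$, which has $m=re$ elements. For $\chi\ne1$, the map $a_j\mapsto(\chi(\ip{a_j,x_j}))_{x_j}$ is an injective homomorphism from $\FF_q^r$ to $\{\pm1\}^m$, hence a bijection. Lemma~\ref{lem:butterfly} therefore applies to $u_\chi$, with $\Gamma=(\OO,+)$ and $I=[k]$. Average~\eqref{eq:chars} over $a$, $b$ and these $x$. Each of its $q/2$ terms is then at most $\rho_m(\B)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:vc2}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, put $r=d-1$. Given an integer $e\ge1$, put $M=re$, and let $\HH_e$ be the disjoint union of the classes
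\[
\HH\bigl(\lceil r/\lambda\rceil,\ e,\ \kappa(e+6\lambda)\bigr),\qquad \lambda=1,\dots,\lfloor1+\log M\rfloor.
\]
By Lemma~\ref{lem:hyper}, $\vc(\HH_e)\le d$. We check the conditions of Proposition~\ref{prop:crit}. The piece $\lambda=1$ forces dimension at least $2^{M/2}\ge M/2$, which is (i). For (ii), take $m=\lceil r/\lambda\rceil e\ge M/\lambda$. In a space with $\rho_m\le\rho_0$, the piece $\lambda$ has margin at most $2^{e-1}2^{-e-6\lambda}<2^{-6\lambda}$. Hence $\lin(\HH_e)\ge cre$.

The logarithm of the size of the piece $\lambda$ is at most $(r/\lambda+2)\,e\,\kappa(e+6\lambda)$. This is $O(re^2)$, because $\lambda\le M$. There are at most $M$ pieces, so $\log|\HH_e|\le C_1re^2$ for an absolute constant $C_1$.

If $\log N\ge C_1r$, take $e=\lfloor\sqrt{(\log N)/(C_1r)}\rfloor$. Then $|\HH_e|\le N$ and $\lin(\HH_e)\ge c\sqrt{d\log N}$. Otherwise, the class of all labelings of $d$ points has $\lin\ge d\ge c\sqrt{d\log N}$. This proves the theorem.

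For the corollary, take $r=1$ and the disjoint union of all the classes $\HH_e$. It has VC dimension two and infinite linearization dimension.
\end{proof}

\subsection{Proof of the lower bound for metric classes}\label{sec:metric}

The factor $2^{e-1}$ in Lemma~\ref{lem:hyper} makes the depth grow with the arity. In a metric space we can replace it by a factor that does not depend on the arity.

\begin{lemma}\label{lem:graph}
Let $m\ge1$, and let $k$ be a positive multiple of $L$. There is a graph $Y$ with $\log|Y|\le CLk(m+\log k)$ and an involutive automorphism $v\mapsto\bar v$ such that the following hold.
\begin{enumerate}
\item If $o$ and $v$ are equal or adjacent, then $\mathrm{dist}(o,\bar v)\ge L+1$.
\item Let $\Phi:Y\to\B_1$ and $\Psi:Y\to\B_1^\star$. If $\Psi(o)(\Phi(v)-\Phi(\bar v))\ge2\gamma$ for all adjacent $o,v$, then $\gamma\le L\,\rho_m(\B)^{k/L}$.
\end{enumerate}
\end{lemma}

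\begin{proof}
\emph{Construction.} Put $S=km2^m$ and $T=(L+1)(k+1)$. We need a finite group $\Gamma$ containing $S$ elements that satisfy no nonempty reduced relation of length at most $T$. We follow Margulis~\cite{Margulis}. The matrices $U=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $U^\top$ generate a free group of rank two. So the matrices $U^iU^\top U^{-i}$, for $1\le i\le S$, satisfy no relation. They and their inverses have norm at most $27S^2$. Reducing them modulo $(27S^2)^T+2$ gives the required group, with $\log|\Gamma|\le CT\log S$. Name these generators $s(j,\alpha,i)$, for $j\in[k]$, $\alpha\in\{\pm1\}^m$ and $i\in[m]$.

Let $a$ and $x$ be as in Lemma~\ref{lem:butterfly}, and let $a_0$ be a fixed sign vector. Let $\mathbf e_1,\dots,\mathbf e_L$ be the standard basis of $\FF_2^L$, with indices read modulo $L$. Put
\[
s_j=s(j,a_{j-1},x_j),\qquad
\tau_j=\begin{cases}\mathbf e_j&a_j(x_j)=-1,\\0&a_j(x_j)=+1.\end{cases}
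\]
The graph $Y$ is bipartite. Its vertices are the \emph{centers} $(a,g,\xi)$ and the \emph{sites} $(x,g,\xi)$, where $g\in\Gamma$ and $\xi\in\FF_2^L$. For every $x$, the center $(a,g,\xi)$ is adjacent to the site
\[
\bigl(x,\ gs_k\cdots s_1,\ \xi+\tau_1+\dots+\tau_k\bigr).
\]
The involution adds the all-ones vector to $\xi$. The bound on $|Y|$ follows from the bound on $|\Gamma|$.

\smallskip
\emph{Distances.} Define an auxiliary graph with layers $0,\dots,k+1$. It is the union, over all $(a,x,g)$, of the paths
\[
w_{k+1}=(a,g),\qquad w_j=(a_{<j},\ x_{>j},\ gs_k\cdots s_{j+1})\quad(j=k,\dots,0),
\]
where $w_j$ lies in layer $j$. After forgetting $\xi$, each edge of $Y$ corresponds to one such path. Vertices in the two outer layers have degree one. At a vertex in layer $j\in[k]$, the upward edges correspond to the values of $a_j$, and the downward edges to the values of $x_j$. The edge from $w_j$ to $w_{j-1}$ multiplies the group coordinate by $s(j,a_{j-1},x_j)$. Consecutive edges of a cycle therefore carry different generators, and the cycle spells a reduced relation. So there is no cycle of length at most $T$.

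Suppose that $Y$ has a walk of length $\ell\le L+1$ from some $v$ to $\bar v$. Replace each of its edges by the corresponding path. This gives a closed walk of length at most $T$, whose edges must form a tree. All leaves of this tree are in the outer layers, so there are at most $\ell$ of them. Hence at most $\ell-2<L$ vertices of the tree have degree three or more.

The total change in $\xi$ is a sum with one term $\tau_j$ for each passage through a vertex in a layer $j\in[k]$. This term is determined by the two edges used. A closed walk traverses each edge of a tree an even number of times, so the terms at a vertex of degree two cancel. Each remaining vertex affects at most one coordinate of $\xi$. Thus fewer than $L$ coordinates change, a contradiction. We conclude that $\mathrm{dist}(v,\bar v)\ge L+2$ for all $v$, which implies part 1.

\smallskip
\emph{Margin.} For $l\in[L]$ define
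\[
u_l(x,g,\xi)=\tfrac12\bigl(\Phi(x,g,\xi+\mathbf e_1+\dots+\mathbf e_{l-1})-\Phi(x,g,\xi+\mathbf e_1+\dots+\mathbf e_l)\bigr)\in\B_1.
\]
Then $\Phi(v)-\Phi(\bar v)=2\sum_lu_l(v)$ for every site $v$. Averaging the hypothesis over centers $o$ and their neighbors $v$ gives
\[
\gamma\le\sum_{l=1}^L\E_o\bigl\|\E_{v\sim o}\,u_l(v)\bigr\|.
\]
Fix $l$, and let $I=\{j\in[k]:j\equiv l\bmod L\}$. Adding $\mathbf e_l$ to $\xi$ negates $u_l$. So for $j\in I$, adding $\tau_j$ multiplies $u_l$ by $a_j(x_j)$. Apply Lemma~\ref{lem:butterfly} in the group $\Gamma\times\FF_2^L$, with the elements $(s_j,0)$ for $j\in I$ and $(s_j,\tau_j)$ for $j\notin I$. It bounds the $l$th term by $\rho_m(\B)^{k/L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Let $M$ be a large integer. The space $\X$ is the disjoint union of the following pieces.
\begin{itemize}
\item For each integer $1\le\lambda\le\log M$, the graph $Y_\lambda$ of Lemma~\ref{lem:graph} with $m=\lceil M/\lambda\rceil$ and $k=L\kappa(6\lambda+L)$.
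\item A symmetric finite subset $Y_0$ of the sphere of radius $(L+2)/2$ in Euclidean $\R^M$, with $\bar v=-v$. We choose it so that every point of the sphere is at distance less than $\frac12$ from $Y_0$, and $|Y_0|\le(CL)^M$.
\end{itemize}
Truncate distances within each piece at $L+1$, and put different pieces at distance $L+1$. This defines a metric, and $\log|\X|=O_L(M)$. We may therefore take $M=\Omega_L(\log n)$ with $|\X|\le n$.

In every piece, $\mathrm{dist}(o,v)\le1$ implies $\mathrm{dist}(o,\bar v)=L+1$. Hence
\begin{equation}\label{eq:labels}
h_o(v)=+1\quad\text{and}\quad h_o(\bar v)=-1\qquad\text{whenever }\mathrm{dist}(o,v)\le1.
\end{equation}
We verify the conditions of Proposition~\ref{prop:crit} using only these labels.

For (i), take an embedding with positive margin. On the sphere, define the odd continuous map
\[
F(y)=\sum_{o\in Y_0}\bigl(\tfrac12-|y-o|\bigr)_+\bigl(\Psi(h_o)-\Psi(h_{\bar o})\bigr)\in\B^\star .
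\]
Given $y$, choose $v\in Y_0$ with $|y-v|<\frac12$. Every $o$ with a nonzero coefficient is within distance $1$ of $v$. By~\eqref{eq:labels}, $h_o(v)=+1$ and $h_{\bar o}(v)=-1$ for each of them. Thus $F(y)(\Phi(v))>0$, and $F$ never vanishes. The Borsuk--Ulam theorem gives $\dim\B\ge M$.

For (ii), apply Lemma~\ref{lem:graph} to $Y_\lambda$. In a space with $\rho_m\le\rho_0$, the margin is at most $L\,2^{-6\lambda-L}<2^{-6\lambda}$. Hence $\lin(\Ball_L(\X))\ge cM\ge c_L\log n$.

Finally, divide the metric by $L+1$, so that the diameter is one. The functions
\[
f_o=\tfrac12\bigl(\mathrm{dist}(\bar o,\cdot)-\mathrm{dist}(o,\cdot)\bigr)
\]
belong to $\Dx$, and they realize the labels in~\eqref{eq:labels} with margin at least $L/(2L+2)$. The same bound therefore holds for the partial class defined by $\Dx$ at that margin.
\end{proof}

\end{document}
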